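# Sharp Identification of Causal Mediation Effects in Natural Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a randomised treatment and an instrument for the mediator, direct and indirect effects can be computed from the mediator's marginal treatment effect. The existing theorem requires one selection index shared by both treatment arms, homogeneous direct effects, and restricted control functions. I derive the exact identified set without these three restrictions, for any instrument and any bounded outcome. The natural effects in each arm have closed-form sharp bounds. One formula covers a shared index, bounded departures from it, mediator monotonicity alone, and no monotonicity. The effects averaged over arms have sharp bounds given by an explicit transport problem. For a continuous instrument, I give a necessary and sufficient condition for point identification. The existing formula is recovered as a special case. Without its extra restrictions it can have the wrong sign, even when the instrument has full support and the data fit its model exactly.

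---

A lottery can show that a programme works without showing why. Causal Mediation (CM) addresses the second question by splitting a treatment effect into an Average Indirect Effect (AIE), which runs through a mediator, and an Average Direct Effect (ADE). When people choose the mediator, the lottery does not determine this split. Hogan-Hennessy (2025), hereafter HH, adds an instrument for the mediator and identifies both effects through its Marginal Treatment Effect (MTE).

HH's theorem assumes a valid instrument and mediator monotonicity, meaning that treatment moves nobody out of the mediator. It also uses three further restrictions. A single index ranks people's reluctance to take the mediator in both arms. Direct effects do not vary with unobservables. And the Control Functions (CFs) are finite-dimensional, unless the instrument has large support.

This paper determines what is identified once those restrictions are removed. The main result, Theorem 2, gives the exact identified set under a family of assumptions that runs from a shared index to no link between the arms. HH's formula is a special case of its corollary. The answer is generally an interval, and this cannot be avoided: Theorem 3 says exactly when a continuous instrument reduces it to a point.

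Earlier point identification with a mediator instrument relies on a shared index and support conditions (Frölich and Huber 2017), or on homogeneous direct effects (Bruneel-Zupanc and Beyhum 2024). Sjölander (2009) gives sharp bounds without an instrument. Under a shared index, the effect in one arm is a policy-relevant treatment effect (Heckman and Vytlacil 2005). Bounds in that model are due to Mogstad, Santos and Torgovitsky (2018), Marx (2024), and Tan, Blanchet and Syrgkanis (2026), and I claim no novelty for that case. Mogstad, Torgovitsky and Walters (2021) made the point that one index for two shifters of take-up is much stronger than monotonicity in each.

The closest work without a shared index is Kolesár, Montiel Olea and Roth (2025). They compute sharp bounds on counterfactual policies by linear programming, and relax policy invariance, the analogue of the shared index. I keep instrument monotonicity within each arm, which they do not require. In return I obtain a closed form for arbitrary instruments, and I solve the two-arm problem posed by HH's estimands. The proof borrows the priority rule and recursion of queueing theory (Lindley 1952; Cox and Smith 1961). It is related to the order-constrained transport of Nutz and Wang (2022), though here each person also carries a gain that need not be a function of their position.

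Section 1 gives a motivating example. Section 2 sets out the framework and a non-identification result, and Section 3 describes what the data reveal. Section 4 contains the main results, Section 5 covers estimation, and Section 6 returns to the example. Section 7 concludes, and the proofs are in the appendix.

## 1. Mechanisms in a Health Insurance Lottery

In 2008, Oregon allocated the chance to apply for Medicaid by lottery, and winners later reported better health and well-being (Finkelstein et al. 2012). HH asks how much of this came from greater use of healthcare, instrumenting use with each person's usual provider before the lottery.

It is plausible that winning deters nobody from seeing a doctor. A shared index says more. Take one person who avoids doctors because of the price, and another who avoids them because of the travel time. Insurance removes the first obstacle and leaves the second. Both people may become more willing to go, while their order of willingness reverses. Monotonicity permits this reversal, but a shared index does not.

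## 2. Causal Mediation (CM)

Let $Z\in\{0,1\}$ be the treatment and $W$ the instrument, which may be discrete, continuous or vector-valued. Potential mediators are $D(z,w)\in\{0,1\}$ and potential outcomes are $Y(z,d)$. We observe $Z$, $W$, $D=D(Z,W)$ and $Y=Y(Z,D)$. Write

$$q_z=\Pr(Z=z)>0,\qquad \pi_z(w)=\Pr(D=1\mid Z=z,W=w),\qquad \Delta_z=Y(z,1)-Y(z,0).$$

Except in Corollary 1, outcomes lie in a known closed set $\mathcal Y\subseteq[0,1]$ that contains 0 and 1. Everything may be read as conditional on discrete covariates. No assumption links covariate cells, so sharp endpoints can be averaged over them.

**Assumption 1 (Assignment).** $Z$, $W$ and the unobservables $\big(V_0,V_1,Y(\cdot,\cdot)\big)$ are mutually independent.

**Assumption 2 (Selection within each arm).** $D(z,w)=\mathbf 1\{V_z\le\pi_z(w)\}$, where each resistance $V_z$ is uniform on $(0,1)$.

Assumption 1 states instrument validity as independence, as is usual for MTEs; HH states it for means. Assumption 2 is instrument monotonicity within an arm (Vytlacil 2002), and does not relate $V_0$ to $V_1$. I call a joint law of the unobservables a *structure*. It is *compatible* if it satisfies the maintained assumptions and reproduces the law of the data.

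The natural indirect effect in arm $z$ is

$$\mathrm{AIE}_z=E\big[Y(z,D(1,W))-Y(z,D(0,W))\big].$$

The natural direct effect in arm $z$ is $\mathrm{ATE}-\mathrm{AIE}_{1-z}$, where $\mathrm{ATE}=E[Y\mid Z=1]-E[Y\mid Z=0]$ (Imai, Keele and Yamamoto 2010). HH's estimands average these over arms:

$$\mathrm{AIE}=q_0\mathrm{AIE}_0+q_1\mathrm{AIE}_1,\qquad \mathrm{ADE}=\mathrm{ATE}-q_1\mathrm{AIE}_0-q_0\mathrm{AIE}_1.\tag{1}$$

It therefore suffices to study $\tau_a=a_0\mathrm{AIE}_0+a_1\mathrm{AIE}_1$ for weights $a_0,a_1\ge0$ that sum to one.

### 2.1 Identification with a Shared Index

Let $m_z(v)=E[\Delta_z\mid V_z=v]$ be the MTE in arm $z$. HH takes $V_0=V_1$ and $Y(z,d)=\mu_d(z)+U_d$, and uses restricted CFs to recover

$$m_z(v)=\beta+\delta z+(\rho_1-\rho_0)\big(F_V^{-1}(v)-\mu_V\big).$$

Here $F_V$ and $\mu_V$ are the distribution and mean of the selection error. HH's main theorem is (1) evaluated at

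$$\mathrm{AIE}_z=E\left[\int_{\pi_0(W)}^{\pi_1(W)}m_z(v)\,dv\right].\tag{2}$$

### 2.2 Non-identification without a Shared Index

Mediator monotonicity is the condition $D(0,W)\le D(1,W)$ almost surely. It does not justify (2).

**Theorem 1.** *There is a law of the data, with propensity scores rising smoothly from 0 to 1 in both arms, that is generated by each of the following:*

1. *a structure satisfying all of HH's assumptions, with linear CFs and $(\mathrm{ADE},\mathrm{AIE})=(0,\,1/75)$;*
2. *a structure satisfying Assumptions 1–2 and mediator monotonicity, with $(\mathrm{ADE},\mathrm{AIE})=(7/150,\,-1/30)$.*

*Proof: see Appendix A.1.*

In the second structure, both MTE curves are identified and positive everywhere. Yet everyone whom the treatment moves into the mediator is harmed by it.

## 3. CM with a Chosen Mediator

### 3.1 Take-up Rates

Put $H_z(v)=\Pr(\pi_z(W)\ge v)$ and $T_z=H_z(V_z)$. The take-up rate $T_z$ is the probability, over draws of the instrument, that a given person takes the mediator in arm $z$. Its law is identified.

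**Proposition 1.** *Under Assumptions 1–2,*

$$\mathrm{AIE}_z=E[\Delta_z(T_1-T_0)].\tag{3}$$

*Fix the law of $(Z,W)$ and the propensity scores. Two structures generate the same data if and only if, for each $z$, they agree on the law of $(T_z,Y(z,1))$ on $\{T_z>0\}$ and the law of $(T_z,Y(z,0))$ on $\{T_z<1\}$. Proof: see Appendix A.2.*

Three things are thus unknown: the outcomes in mediator states that a person never enters, the dependence between $Y(z,0)$ and $Y(z,1)$, and the matching of people across arms.

### 3.2 Selection on Costs and Benefits

Suppose $D(z,w)=\mathbf 1\{C-w\le\Delta_z\}$, where $C$ is a private cost and $w$ is a subsidy. Then $V_z$ is the rank of $C-\Delta_z$. Monotonicity holds whenever treatment raises everyone's gain. A shared index also needs these increases to preserve the ranking. HH's outcome model ensures this by making $\Delta_1-\Delta_0$ constant, but cost–benefit selection alone does not.

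## 4. Solving Identification via a Priority Rule

### 4.1 The Identified Set for CM Effects

Let $\mathcal C$ be any set of pairs $v=(v_0,v_1)$ with $0\le v_0\le v_1\le1$. By convention it includes $(0,0)$ and $(1,1)$.

**Assumption 3 (Link between arms).** $\Pr(V_0\le v_0,\ V_1>v_1)=0$ for every $v\in\mathcal C$.

The leading cases are below, and taking unions combines them.

| Set $\mathcal C$ | Meaning |
|---|---|
| The two corners only | No restriction |
| Support of $(\pi_0(W),\pi_1(W))$ | Mediator monotonicity |
| $\mathcal C_\varepsilon=\{(u,\min(u+\varepsilon,1)):0\le u\le1\}$ | $V_1\le V_0+\varepsilon$ |
| $\mathcal C_0$, the diagonal | Shared index, $V_0=V_1$ |

The second row holds because the probability in Assumption 3 is continuous in $v$. The last holds because ordered variables with the same law are equal.

By (3), the task is to bound the gains in one arm among people who take the mediator in the other. For an integrable variable $G$ with a given joint law with $V_z$, define

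$$M_z(p,g)=\inf_{v\in\mathcal C}\Big\{\max(p,v_{1-z})-v_0+\Pr(V_z\le v_z,\ G>g)\Big\},\tag{4}$$

$$B_z(p;G)=\int_{-\infty}^{\infty}\big[M_z(p,g)-p\,\mathbf 1\{g<0\}\big]\,dg.$$

**Proposition 2.** *Every joint law of $(V_z,G)$ and a uniform $V_{1-z}$ that satisfies Assumption 3 has*

$$E\big[G\,\mathbf 1\{V_{1-z}\le p\}\big]\le B_z(p;G)\qquad\text{for all }p\in[0,1].$$

*One such law attains equality for all $p$ at once. Proof: see Appendix A.3.*

For $z=1$, the extreme law is a queue. People arrive in order of $V_1$ and are assigned values of $V_0$ from the bottom up. Assumption 3 determines who has arrived when each value is assigned, and the waiting person with the highest $G$ goes first.

Because one law works for every $p$, the largest possible value of $E[G(T_{1-z}-T_z)]$ is

$$\Psi_z(G)=E\big[B_z(\pi_{1-z}(W);G)\big]-E[G\,T_z].\tag{5}$$

It remains to choose $G$. Let $Q_{zd}(\cdot\mid t)$ be the quantile function of $Y(z,d)$ given $T_z=t$. Proposition 1 identifies it, except for $Q_{z1}(\cdot\mid0)$ and $Q_{z0}(\cdot\mid1)$. Set these two exceptions to 1 to obtain $Q^+$, and to 0 to obtain $Q^-$. With $A$ uniform and independent of $T_z$, put

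$$\begin{aligned}
V_z&=L_z(T_z,A),\quad\text{where }L_z(t,u)=\Pr(T_z>t)+u\Pr(T_z=t),\\
G_z^+&=Q^+_{z1}(1-A\mid T_z)-Q^+_{z0}(A\mid T_z),\\
G_z^-&=Q^-_{z1}(A\mid T_z)-Q^-_{z0}(1-A\mid T_z).
\end{aligned}\tag{6}$$

The first line reproduces the law of $(V_z,T_z)$, since $\{v:H_z(v)=t\}$ is an interval with endpoints $\Pr(T_z>t)$ and $\Pr(T_z\ge t)$. The law of $(V_z,G_z^+,G_z^-)$ depends only on the data.

**Theorem 2 (Sharp identification).** *Let Assumptions 1–3 hold.*

*(a) The identified sets for the effects in each arm are exactly*

$$\mathrm{AIE}_0\in\big[-\Psi_0(-G_0^-),\ \Psi_0(G_0^+)\big],\qquad \mathrm{AIE}_1\in\big[-\Psi_1(G_1^+),\ \Psi_1(-G_1^-)\big].$$

*(b) The identified set for $\tau_a$, which gives those for the ADE and AIE through (1), is exactly*

$$\Big[\min E\big[(a_0G_0^-+a_1G_1^+)(T_1-T_0)\big],\ \ \max E\big[(a_0G_0^++a_1G_1^-)(T_1-T_0)\big]\Big].$$

*The extrema are over couplings of the two arms' laws in (6) that satisfy Assumption 3.*

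*(c) Under a shared index, the interval in (b) is the weighted average of those in (a). If $\mathcal C\supseteq\mathcal C_\varepsilon$, every endpoint in (a) and (b) is within $2\varepsilon$ of its shared-index value.*

*Proof: see Appendix A.4.*

The theorem has no condition on CFs, on direct effects, or on the support of the instrument. It also dispenses with HH's relevance condition of selection on benefits.

Part (b) is not a closed form, and in general it contains the quadratic transport problem in the plane. To see this, take $W$ uniform, $D(z,w)=\mathbf 1\{w\le T_z\}$, $Y(z,0)=0$ and $T_0<1/2<T_1$. Monotonicity then never binds. Up to a constant, the objective is the expected inner product of $(a_0G_0,T_0)$ and $(T_1,-a_1G_1)$. After translation and scaling, these vectors can have any compactly supported laws.

HH's theorem starts from MTE curves that have already been recovered. The next result starts from the same point, and each part contains HH's conclusion as a special case.

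**Corollary 1.** *Let Assumptions 1–3 hold with integrable outcomes, and let $m_0$ and $m_1$ be known.*

*(a) Assume $E[\Delta_z\mid V_0,V_1]=m_z(V_z)$. Then Theorem 2(a)–(b) holds with $G_z^\pm=m_z(V_z)$. Under a shared index the assumption is automatic, and the set is the point (2). If the MTEs are non-increasing, then for every $\mathcal C$, (2) is the upper endpoint for $\mathrm{AIE}_0$ and the lower endpoint for $\mathrm{AIE}_1$.*

*(b) Assume instead that $\Delta_1-\Delta_0$ is uncorrelated with $T_0$ and $T_1$. Then, for every $\mathcal C$,*

$$\mathrm{AIE}_z=E\left[\int_0^{\pi_1(W)}m_1-\int_0^{\pi_0(W)}m_0-\pi_{1-z}(W)\int_0^1(m_1-m_0)\right].$$

*Proof: see Appendix A.5.*

The condition in (b) is a mean version of the no-interaction assumption of Robins (2003). Once the MTE curves are known, either a shared index or homogeneous direct effects is enough, and mediator monotonicity is not needed. Theorem 1 shows that monotonicity cannot take the place of both.

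### 4.2 Point Identification

Now let $W$ be scalar and normalised to be uniform on $(0,1)$. Let $\pi_0\le\pi_1$ be continuous and strictly increasing on $[0,1]$. Write $c=\pi_1-\pi_0$ for the first stage, and $R_z=1-T_z$ for the instrument value at which a person starts to take the mediator.

**Theorem 3.** *In this setting, let Assumptions 1–2 hold and $a_0,a_1>0$.*

*(a) Under a shared index, $\tau_a$ is point identified if and only if $c(0)=c(1)=0$.*

*(b) Under mediator monotonicity alone, $\tau_a$ is point identified if and only if $c(0)=c(1)=0$ and the following holds. For each maximal open interval $I$ on which $c>0$, there are constants $k_0,k_1,\kappa$ with*

$$a_zG_z^+=k_z+\kappa R_z\quad\text{almost surely on }\{R_z\in I\},\qquad z=0,1.\tag{7}$$

*Proof: see Appendix A.6.*

Sufficiency in (a) is the common-support argument of Frölich and Huber (2017). Condition (7) is far more demanding. It requires outcomes to be deterministic given $R_z$, and the two weighted MTE curves to be parallel lines in the instrument. Any residual outcome variation where the first stage is positive rules out point identification under monotonicity alone.

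## 5. Estimation of the Bounds

### 5.1 A Plug-in Estimator

Suppose $Y$ is binary, and $W$ takes $K$ values with distinct propensity scores within each arm. Fix $z$ and order the values so that $p_j=\pi_z(w_j)$ increases. Put $p_0=0$, and define

$$x_j=\Pr(Y=1,D=1\mid Z=z,W=w_j),\qquad y_j=\Pr(Y=0,D=0\mid Z=z,W=w_j),$$

with $x_0=y_{K+1}=0$. Let $e_j=x_{j+1}-x_j$ for $j<K$, and $e_K=1-p_K$. Let $f_j=y_j-y_{j+1}$ for $j\ge1$, and $f_0=0$.

On the resistance interval that starts at $p_j$, construction (6) gives

$$G_z^+=\mathbf 1\{V_z\le p_j+e_j\}+\mathbf 1\{V_z\le p_j+f_j\}-1.$$

Hence

$$\Pr(V_z\le u,\ G_z^+>g)=\sum_{j=0}^K\min\{(u-p_j)^+,\,h_j\},\qquad h_j=\begin{cases}\max(e_j,f_j),&-1\le g<0,\\ \min(e_j,f_j),&0\le g<1,\end{cases}$$

and $B_z(p;G_z^+)=M_z(p,-\tfrac12)+M_z(p,\tfrac12)-p$. Replacing $Y$ by $1-Y$ gives the formulae for $-G_z^-$.

Let $\mathcal C$ be a fixed set, possibly joined with the monotonicity pairs. The endpoints in Theorem 2(a) are then locally Lipschitz in the cell probabilities, because an infimum of uniformly Lipschitz functions is Lipschitz. The sample recovers the ordering of the $p_j$ with probability tending to one, so plugging in sample frequencies is $\sqrt n$-consistent.

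The endpoints have kinks, so the ordinary bootstrap may fail. A valid confidence set is the union of the intervals over a multinomial confidence region for the cell probabilities. Under monotonicity alone, each endpoint in Theorem 2(b) is a linear programme with at most $9(K+1)^2$ variables.

### 5.2 Numerical Illustration

Take four equally likely instrument values, with

$$\pi_0=(0.1,\,0.2,\,0.3,\,0.9),\qquad \pi_1=(0.1,\,0.4,\,0.8,\,0.9).$$

Let the binary outcomes $(Y(1,1),Y(1,0))$ have means $(0.9,0.1)$ on $V_1\in(0.1,0.4]$, and $(0.7,0.3)$ on $V_1\in(0.4,0.8]$. In (6), the first group has mass 0.27 with gain $+1$ and 0.03 with gain $-1$. The second has masses 0.28 and 0.12.

Under monotonicity, the indirect effect lies in $[0.14,0.20]$ at the second instrument value and in $[0.20,0.46]$ at the third. It is zero at the other two. Hence $\mathrm{AIE}_1\in[0.085,0.165]$, against $[0.085,0.115]$ under a shared index. The sign is identified without any of HH's three further restrictions.

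The instrument values cannot be treated one at a time. Ignoring monotonicity at the second value would raise the bound of 0.46 at the third to 0.50.

## 6. CM in the Oregon Health Insurance Experiment

HH reports a first stage of 4.7 percentage points, and MTE-based AIE estimates between 1.8 and 3.1 points. The outcomes are binary and the instrument is categorical, as in Section 5. I have not re-analysed the data, but the theory shows which feature of them matters.

Suppose the first stage equals the same number $\bar c$ for every provider type. The data then allow a mass $\bar c$ of people with $(T_0,T_1)=(0,1)$, while $T_0=T_1$ for everyone else. For these people, $Y(1,0)$ and $Y(0,1)$ are never observed.

Suppose also that each outcome value has mass at least $\bar c$ in two cells: winners who use healthcare at the lowest-use provider, and losers who do not at the highest-use provider. Then $Y(1,1)$ and $Y(0,0)$ can be chosen freely for these people too, and the AIE ranges over all of $[-\bar c,\bar c]$.

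A strong instrument is therefore not enough under monotonicity alone. What helps is an instrument that changes the size of the first stage. Failing that, a researcher can report the bounds as a function of $\varepsilon$.

## 7. Summary and Concluding Remarks

This paper has derived the exact identified set for direct and indirect effects with an instrumented binary mediator. It needs no shared index, homogeneous direct effects or restricted CFs. The bounds for each arm have a closed form, the bounds for averages over arms solve a transport problem, and the MTE formula is recovered as a special case.

Two questions remain open here. One is inference with a continuous instrument. The other is the identified set when direct effects are homogeneous, but the MTE curves are unknown and the index is not shared.

## References

Bruneel-Zupanc, C. and Beyhum, J. (2024). Identification with possibly invalid IVs. arXiv:2401.03990.

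Cox, D. R. and Smith, W. L. (1961). *Queues*. Methuen.

Finkelstein, A. et al. (2012). The Oregon Health Insurance Experiment: evidence from the first year. *Quarterly Journal of Economics* 127(3).

Frölich, M. and Huber, M. (2017). Direct and indirect treatment effects: causal chains and mediation analysis with instrumental variables. *Journal of the Royal Statistical Society B* 79(5).

Heckman, J. J. and Vytlacil, E. (2005). Structural equations, treatment effects, and econometric policy evaluation. *Econometrica* 73(3).

Hogan-Hennessy, S. (2025). Causal mediation in natural experiments. arXiv:2508.05449.

Imai, K., Keele, L. and Yamamoto, T. (2010). Identification, inference and sensitivity analysis for causal mediation effects. *Statistical Science* 25(1).

Kolesár, M., Montiel Olea, J. L. and Roth, J. (2025). Evaluating counterfactual policies using instruments. arXiv:2512.24096.

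Lindley, D. V. (1952). The theory of queues with a single server. *Mathematical Proceedings of the Cambridge Philosophical Society* 48(2).

Marx, P. (2024). Sharp bounds in the latent index selection model. *Journal of Econometrics* 238(2).

Mogstad, M., Santos, A. and Torgovitsky, A. (2018). Using instrumental variables for inference about policy relevant treatment parameters. *Econometrica* 86(5).

Mogstad, M., Torgovitsky, A. and Walters, C. R. (2021). The causal interpretation of two-stage least squares with multiple instrumental variables. *American Economic Review* 111(11).

Nutz, M. and Wang, R. (2022). The directional optimal transport. *Annals of Applied Probability* 32(2).

Robins, J. M. (2003). Semantics of causal DAG models and the identification of direct and indirect effects. In *Highly Structured Stochastic Systems*. Oxford University Press.

Rüschendorf, L. (2013). *Mathematical Risk Analysis*. Springer.

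Sjölander, A. (2009). Bounds on natural direct effects in the presence of confounded intermediate variables. *Statistics in Medicine* 28(4).

Tan, J., Blanchet, J. and Syrgkanis, V. (2026). Partial identification of policy-relevant treatment effects with instrumental variables via optimal transport. arXiv:2604.12263.

Vytlacil, E. (2002). Independence, monotonicity, and latent index models: an equivalence result. *Econometrica* 70(1).

## A. Appendix

Probability spaces are enlarged by independent uniform variables when needed. I use two standard facts (Rüschendorf 2013).

**(F1)** For real random variables $X$ and $T$, there is a uniform $A$, independent of $T$, such that $X$ almost surely equals its conditional quantile given $T$ at level $A$. This $A$ is a function of $X$, $T$ and an independent uniform variable. Call it the rank of $X$ given $T$.

**(F2)** Among couplings of two bounded real laws, the comonotone coupling maximises $E[XX']$ and every $\Pr(X\le x,X'\le x')$. The countermonotone coupling minimises $E[XX']$.

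### A.1 Proof of Theorem 1

Let $W$ be uniform, and put

$$\pi_z(w)=w+(2z-1)\frac{w(1-w)}{10},\qquad h(v)=0.8-0.2v.$$

In both structures, $Y(z,1)=1-Y(z,0)=J_z$ for a binary variable $J_z$.

*First structure.* Let $V_0=V_1=V$ and $J_0=J_1$, with $\Pr(J_z=1\mid V)=h(V)$. Direct effects are zero, and the outcome errors have conditional means $\pm0.2(V-\tfrac12)$. HH's assumptions therefore hold with linear CFs. Since $m_z(v)=0.6-0.4v$,

$$\mathrm{ATE}=\mathrm{AIE}=\int_0^1\frac{w(1-w)}5\,(0.6-0.4w)\,dw=\frac1{75}.$$

*Second structure.* Let $D(z,w)=\mathbf 1\{R_z\le w\}$. With probability $1/10$, let $R_1$ and $R_0$ be the minimum and maximum of two independent uniforms, and set $J_0=J_1=0$. Otherwise let $R_0=R_1$ be uniform. Given its value $r$, set $J_z=1$ with probability $h(\pi_z(r))\pi_z'(r)/0.9$, which is at most $0.88/0.9$.

Then $R_1\le R_0$, and $R_z$ has distribution function $\pi_z$. The variable $V_z=\pi_z(R_z)$ is uniform, with $\Pr(J_z=1\mid V_z)=h(V_z)$. Each arm thus generates the same data as before. Finally, $\mathrm{AIE}_z=E[\Delta_z(R_0-R_1)]=-\frac1{10}\cdot\frac13$, and (1) gives the ADE. ∎

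### A.2 Proof of Proposition 1

We have $\mathrm{AIE}_z=E[\Delta_z\{D(1,W)-D(0,W)\}]$. Integrating out $W$ gives (3).

Fix $z$. Let $S$ be the rank of $-\pi_z(W)$, built from $W$ and an independent uniform $\xi$. For each $v$, the event $\{\pi_z(W)\ge v\}$ is almost surely an initial interval of $S$, and it has probability $H_z(v)$. By independence, $D=\mathbf 1\{S\le T_z\}$ almost surely in arm $z$. Evaluating the right sides at $s=S$, for each Borel set $F$,

$$\begin{aligned}
\Pr(Y\in F,D=1\mid Z=z,W,\xi)&=\Pr(Y(z,1)\in F,\ T_z\ge s),\\
\Pr(Y\in F,D=0\mid Z=z,W,\xi)&=\Pr(Y(z,0)\in F,\ T_z<s).
\end{aligned}$$

So the stated laws determine the data. Conversely, the data determine the right sides for almost every $s$, and hence for every $s\in(0,1]$ by left continuity. These values determine the stated laws. ∎

### A.3 Proof of Proposition 2

*The bound.* Fix $v\in\mathcal C$ and put $p'=\max(p,v_{1-z})$. Assumption 3 gives $\Pr(V_0\le v_0,V_1\le v_1)=v_0$. It follows that $\Pr(V_{1-z}\le p',V_z>v_z)\le p'-v_0$. Splitting on whether $V_z\le v_z$, and taking the infimum over $v$,

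$$\Pr(V_{1-z}\le p,\ G>g)\le M_z(p,g).\tag{8}$$

For any event $F$,

$$E[G\mathbf 1_F]=\int\big[\Pr(F,\,G>g)-\Pr(F)\mathbf 1\{g<0\}\big]\,dg.$$

Integrating (8) therefore proves the inequality. The integral $B_z$ is finite. The two corners give $M_z\le\min\{p,\Pr(G>g)\}$, and (8) with $V_0=V_1$ gives $M_z\ge\Pr(V_z\le p,G>g)$.

*Attainment for $z=1$, with finitely many conditions.* Take a finite $\mathcal C'\subseteq\mathcal C$ that contains the corners. Take any grid $0=p_0<\dots<p_n=1$ that contains the first coordinates of its points. Put

$$b_k=\min\{v_1:v\in\mathcal C',\ v_0\ge p_k\}.$$

Then $b_k$ is non-decreasing, $b_k\ge p_k$, and $b_0=0$.

Start with $S_0=\emptyset$. Suppose $S_{k-1}\subseteq\{V_1\le b_{k-1}\}$ has probability $p_{k-1}$. The pool $\{V_1\le b_k\}\setminus S_{k-1}$ then has probability at least $p_k-p_{k-1}$. Form $S_k$ by adding to $S_{k-1}$ that much of the pool, taking the highest values of $G$ and breaking ties by $V_1$.

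Draw $V_0$ uniformly from $(p_{k-1},p_k]$ on $S_k\setminus S_{k-1}$. Then $V_0$ is uniform, and $\{V_0\le p_k\}=S_k\subseteq\{V_1\le b_k\}$. So Assumption 3 holds on $\mathcal C'$.

For any $g$, the numbers $r_k=\Pr(S_k,\,G>g)$ satisfy $r_0=0$ and

$$r_k=\min\big\{r_{k-1}+p_k-p_{k-1},\ \Pr(V_1\le b_k,\,G>g)\big\}.$$

By induction,

$$r_k=\min_{0\le j\le k}\big\{p_k-p_j+\Pr(V_1\le b_j,\,G>g)\big\}.$$

A point $v$ that attains $b_j$ has $\max(p_k,v_0)-v_0\le p_k-p_j$. Hence $r_k\ge M_1(p_k,g)$, and so $E[G\mathbf 1\{V_0\le p_k\}]\ge B_1(p_k;G)$ for every $k$.

*All conditions at once.* The couplings of $(V_1,G)$ with a uniform $V_0$ form a weakly compact set. On this set, $\Pr(V_0\le v_0,V_1>v_1)$ and $E[G\mathbf 1\{V_0\le p\}]$ are continuous, because the resistances have no atoms and $G$ has a fixed integrable law.

Each restriction in Assumption 3 therefore defines a closed subset, as does each inequality $E[G\mathbf 1\{V_0\le p\}]\ge B_1(p;G)$. Any finitely many of these subsets have a common point, by the previous step. By compactness, all of them do.

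*Attainment for $z=0$.* Apply the case $z=1$ to

$$\tilde V_1=1-V_0,\quad \tilde V_0=1-V_1,\quad \tilde G=-G,\quad \tilde{\mathcal C}=\{(1-v_1,1-v_0):v\in\mathcal C\}.$$

Assumption 3 is the same in both coordinates. For all but countably many $g$, substitution in (4) gives

$$\tilde M_1(1-p,-g)=M_0(p,g)+1-p-\Pr(G>g).$$

Hence $\tilde B_1(1-p;\tilde G)=B_0(p;G)-E[G]$. Also,

$$E[\tilde G\mathbf 1\{\tilde V_0\le1-p\}]=E[G\mathbf 1\{V_1\le p\}]-E[G].$$

Equality in the reflected problem is thus equality in the original one. ∎

### A.4 Proof of Theorem 2

Write $N_z=T_{1-z}-T_z$, so that $\mathrm{AIE}_0=E[\Delta_0N_0]$ and $\mathrm{AIE}_1=-E[\Delta_1N_1]$.

*Step 1: couplings give structures.* Choose a sign for each arm. Take any coupling of the resulting pairs $(V_z,G_z^\pm)$ that satisfies Assumption 3. In each arm, draw $A$ from its conditional law given that pair. Set $Y(z,1)$ and $Y(z,0)$ equal to the two quantile terms in (6).

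These outcomes lie in $\mathcal Y$ and have the identified conditional laws given $T_z$. By Proposition 1, the structure is compatible. Its gains are $\Delta_z=G_z^\pm$.

*Step 2: couplings bound structures.* Take any compatible structure. Let $A_1$ be the rank of $V_0$ given $T_1$, and put $V_1'=L_1(T_1,A_1)$. Given $T_1$, the variable $V_1'$ has the same law as $V_1$ and is comonotone with $V_0$. By (F2), applied given $T_1$,

$$\Pr(V_0\le v_0,\,V_1'>v_1)\le\Pr(V_0\le v_0,\,V_1>v_1).$$

So $(V_0,V_1')$ satisfies Assumption 3.

Next let $A_0$ be the rank of $V_1'$ given $T_0$, and put $V_0'=L_0(T_0,A_0)$. The same argument shows that $(V_0',V_1')$ satisfies Assumption 3. The take-up rates are unchanged, since $H_z(V_z')=T_z$ almost surely.

Define $G_z^\pm$ from $(T_z,A_z)$ by (6). Recall that $T_0=H_0(V_0)$ and $T_1=H_1(V_1')$, with $H_0$ and $H_1$ non-increasing. Given $T_z$, the variable $N_z$ is therefore a non-increasing function of $A_z$. By (F2),

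$$E[Q_{zd}(A_z\mid T_z)N_z\mid T_z]\le E[Y(z,d)N_z\mid T_z]\le E[Q_{zd}(1-A_z\mid T_z)N_z\mid T_z].$$

Two terms of $\Delta_zN_z$ involve unidentified quantiles. They are $Y(z,1)N_z$ on $\{T_z=0\}$, and $-Y(z,0)N_z$ on $\{T_z=1\}$. In each, the outcome has a non-negative coefficient, so the term is bounded by setting the outcome to 0 or 1. Hence

$$E[G_z^-N_z]\le E[\Delta_zN_z]\le E[G_z^+N_z],\qquad z=0,1.\tag{9}$$

*Step 3: parts (a) and (b).* Inequality (9) gives the bounds in (b). Combined with Proposition 2 and (5), it gives the bounds in (a).

To attain an endpoint in (a), take the extreme law in Proposition 2. Attach the other arm's $G^+$ by its conditional law given that arm's resistance, and apply Step 1.

The feasible set in (b) is weakly compact, and it is non-empty because $V_0=V_1$ is allowed. The objective is continuous on it, since each $H_z$ has only countably many discontinuities. So the extrema are attained, and Step 1 applies again.

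Mixtures of compatible structures are compatible, and $\tau_a$ is linear in the structure. Every intermediate value is therefore attained.

*Step 4: part (c).* If $V_0=V_1$, each term $E[G_z^\pm(T_1-T_0)]$ depends only on the law of $(V_z,G_z^\pm)$. This proves the first claim.

If $\mathcal C\supseteq\mathcal C_\varepsilon$, take $v=(p,\min(p+\varepsilon,1))$ in (4). Together with (8) for $V_0=V_1$, this gives

$$0\le M_z(p,g)-\Pr(V_z\le p,\,G>g)\le\varepsilon.$$

For $|G|\le1$, the difference vanishes when $|g|>1$. So each $\Psi_z$ in (a) exceeds its shared-index value by at most $2\varepsilon$. The interval in (b) contains its shared-index version, and lies inside the weighted average of the intervals in (a). This proves the second claim. ∎

### A.5 Proof of Corollary 1

(a) By (3), $\mathrm{AIE}_z=E[m_z(V_z)(T_1-T_0)]$, which depends only on the law of $(V_0,V_1)$. Every such law that satisfies Assumption 3 is compatible. To see this, draw each arm's outcomes from their true law given $V_z$, independently of the other arm. This preserves the data, the MTE curves and the stated mean condition.

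Proposition 2 and the compactness and mixture arguments of Step 3 now give the identified sets. Continuity holds because $m_z(V_z)$ has a fixed integrable law. Setting $V_0=V_1$ gives (2).

If $m_z$ is non-increasing, then $E[m_z(V_z)\mathbf 1_F]\le\int_0^pm_z$ for every event $F$ of probability $p$. So $V_0=V_1$ maximises $E[m_z(V_z)N_z]$, which gives the claim about endpoints.

(b) The condition gives $E[(\Delta_1-\Delta_0)T_z]=E[\pi_z(W)]\int_0^1(m_1-m_0)$. Also, $E[\Delta_zT_z]=E\int_0^{\pi_z(W)}m_z$. Substitute both into the following rearrangement of (3):

$$\mathrm{AIE}_z=E[\Delta_1T_1]-E[\Delta_0T_0]-E[(\Delta_1-\Delta_0)T_{1-z}].$$

This gives the stated formula. ∎

### A.6 Proof of Theorem 3

For $w\in[0,1)$, we have $R_z\le w$ if and only if $V_z\le\pi_z(w)$. So $R_z$ has full support and no atoms in $(0,1)$. Monotonicity is equivalent to $R_1\le R_0$, and

$$\tau_a=E[(a_0\Delta_0+a_1\Delta_1)(R_0-R_1)].$$

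*Necessity of $c(0)=c(1)=0$.* If $c(0)>0$, then $\Pr(R_1=0<R_0)=c(0)$. Setting $Y(1,0)$ to 0 or to 1 on $\{R_1=0\}$ gives different values of $\mathrm{AIE}_1$, with the same data and the same $\mathrm{AIE}_0$. If $c(1)>0$, do the same with $Y(0,1)$ on $\{R_0=1\}$. Assume from now on that $c(0)=c(1)=0$.

*Sufficiency in (a).* The two propensity scores have the same range. Under a shared index, $R_0-R_1$ is then a known function of $R_z$, and it vanishes when $R_z\in\{0,1\}$. Proposition 1 identifies $E[\Delta_z\mid R_z]$ elsewhere, so $\tau_a$ is identified.

*Sufficiency in (b).* Given $R_z$, the variable $G_z^+$ is a sum of two non-increasing functions of $A$. Condition (7) forces both to be constant. So in every compatible structure, $a_z\Delta_z=k_z+\kappa R_z$ on $\{R_z\in I\}$.

Since $c$ vanishes at both ends of $I$ and $R_1\le R_0$, the events $\{R_0\in I\}$ and $\{R_1\in I\}$ agree almost surely. Outside all these events, $R_0=R_1$ almost surely. This is because $\Pr(R_1\le w<R_0)=c(w)$, so a rational number strictly between $R_1$ and $R_0$ almost surely lies in some $I$. With $\phi_I(r)=(k_0+k_1)r+\kappa r^2$,

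$$\tau_a=\sum_I\Big(E[\phi_I(R_0)\mathbf 1\{R_0\in I\}]-E[\phi_I(R_1)\mathbf 1\{R_1\in I\}]\Big).$$

The right side depends only on the data.

*Necessity in (b).* Let $\lambda_z$ be the law of $(R_z,G_z^+)$. If $\tau_a$ is point identified, Step 1 of A.4 shows that $E[(a_0G_0^++a_1G_1^+)(R_0-R_1)]$ is the same for all couplings of $\lambda_1$ and $\lambda_0$ with $R_1\le R_0$.

Fix $I$. Take support points $(s,g),(s',g')$ of $\lambda_1$ and $(t,h),(t',h')$ of $\lambda_0$, with first coordinates in $I$ and $\max(s,s')<\min(t,t')$. Choose small neighbourhoods of the four points. Their first coordinates should keep this ordering and lie in a compact interval $I'\subset I$. Let $\sigma,\sigma'$ and $\nu,\nu'$ be the normalised restrictions of $\lambda_1$ and $\lambda_0$ to these neighbourhoods.

For small $\eta>0$, the measures $\lambda_1-\eta(\sigma+\sigma')$ and $\lambda_0-\eta(\nu+\nu')$ are non-negative and have equal mass. The difference between their distribution functions in the first coordinate equals $c$ outside $I'$. On $I'$ it is at least $\min_{I'}c-2\eta\ge0$. The quantile coupling of their first coordinates therefore has $R_1\le R_0$.

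Complete this coupling by adding either

$$\eta(\sigma\otimes\nu+\sigma'\otimes\nu')\qquad\text{or}\qquad\eta(\sigma\otimes\nu'+\sigma'\otimes\nu).$$

Both completions are feasible, so their objectives agree. Divide the difference by $\eta$ and shrink the neighbourhoods to obtain

$$a_1(g-g')(t-t')=a_0(h-h')(s-s').\tag{10}$$

Each support is compact and projects onto $[0,1]$, so it has a point above every element of $I$. Taking $s=s'$ and $t\ne t'$ in (10) shows that the support of $\lambda_1$ over $I$ is the graph of a function $g_1$. In the same way, the support of $\lambda_0$ over $I$ is the graph of a function $g_0$.

By (10), every difference quotient of $a_1g_1$ equals every difference quotient of $a_0g_0$ taken further to the right. Since $I$ is open, any two pairs of its points have a common pair to their right. So all difference quotients of $a_1g_1$ equal one constant $\kappa$. Every pair also has a pair to its left, so those of $a_0g_0$ equal $\kappa$ too. This is (7). ∎
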